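# CONVERGENCE OF THE ITERATES OF A SAFEGUARDED TRUST REGION ALGORITHM FOR DEFINABLE COMPOSITE PROBLEMS WITHOUT LIPSCHITZ DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We strengthen the subsequential convergence theorems of Yang and Li for an inexact trust region algorithm to convergence of the whole sequence. The result covers the minimization of $h(g(x))+\rho(x)$ on a closed set, where $h$ is locally Lipschitz, $g$ is only $C^1$, $\rho$ is continuous, and all data are definable in an o-minimal structure. Suppose that the accepted steps satisfy a safeguard, which can always be met, and that the iterates have an accumulation point. Then they converge with finite length, whatever the model matrices are. Under the growth condition of Powell and Toint, the limit is stationary in the limiting sense. Examples show that the safeguard cannot be omitted and that definability cannot be replaced by the Kurdyka–Łojasiewicz property.

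*Key words:* Trust region method, Nonsmooth function, Constrained optimization, O-minimal structure, Convergence of iterates.

## 1. Introduction

The convergence theory of trust region methods with unbounded model matrices was begun by M.J.D. Powell (see [2]). Y. Yuan [3] carried it over to convex composite functions. L. Qi and J. Sun [4] treated locally Lipschitz functions, and J.M. Martínez and A.C. Moretti [5] added linear constraints. For smooth functions, Martínez and S.A. Santos [6] allowed arbitrary closed domains, with a radius that is reset after each accepted step.

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega, \tag{1}$$

where $\Omega\subset R^n$ is closed and $f:\Omega\to R$ is lower semicontinuous. For convex $\Omega$ and locally Lipschitz $f$, Y.-F. Yang and D.-H. Li [1] gave an inexact algorithm with matrices $B_k$ and bounds $M_k\ge\|B_k\|$. Their theorems state that every accumulation point is critical if $\{M_k\}$ is bounded, and that at least one is critical if the growth is linear. Linear growth is a special case of the condition of Powell and Ph.L. Toint [7],

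$$\sum_{k=0}^\infty \frac1{\mu_k}=\infty,\qquad \mu_k=1+\max_{i\le k}M_i. \tag{2}$$

Later work on unbounded matrices, such as [8] and [10]–[13], gives subsequential stationarity or complexity bounds.

Convergence of the iterates themselves is usually derived from the Kurdyka–Łojasiewicz (KL) inequality. Without constraints, it suffices to compare the step with a gradient or subgradient at the current point [14, 15]. For projected, proximal and composite steps, one instead bounds a subgradient by the step length, and this uses Lipschitz continuity of a derivative. The closest results of this kind are those of H. Attouch et al. [16], P. Frankel et al. [17], who allow unbounded metrics, E. Pauwels [18], who treats composite functions, and X. Jia et al. [19], who need only a locally Lipschitz gradient.

We remove this Lipschitz hypothesis. We keep the algorithm of [1] and add a safeguard, condition (9) below, on the predicted decrease per unit length. Our results are as follows.

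- Assume first-order accuracy of the model, (2) and the safeguard. Then *every* accumulation point is weakly critical (Definition 2), on any closed set (Theorem 1).
- Assume definable data, a model bound (A5), the safeguard and the existence of an accumulation point. Then the iterates have finite length, with no condition on $B_k$ (Theorem 2, the main result). This covers composite problems whose inner map is merely $C^1$, and under (2) their limit is stationary (Corollary 1).
- If, in addition, the data are semialgebraic and the model error is of Hölder type, then the distance to the limit is bounded by a negative power of $\sum_{j<k}1/\mu_j$ (Theorem 3).

To our knowledge, the finite length statement is new even for projected gradient steps and a semialgebraic $C^1$ objective.

The new tool is Lemma 6, a Łojasiewicz-type inequality for the optimal value of the subproblem, uniform in the radius and in $M_k$. As in K. Kurdyka's proof [20] of the KL inequality, we select a curve of nearly worst points. The additional observation is that, along this curve, the linearization error for a step of length $t$ is $O(t^2/\tau)$, where $\tau$ measures the distance to the end of the curve. This costs only the integrable factor $\tau^{-1/2}$.

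Section 2 gives the algorithm, the assumptions and some preliminary lemmas. Section 3 contains the theorems and four examples. One example shows that the theorems of [1] need a small additional hypothesis on a general convex set. The others show that our added hypotheses cannot simply be dropped.

## 2. Algorithm and Basic Assumptions

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The model is built from an iteration function $\varphi:\Omega\times R^n\to R$. The labels A0–A4 are those of [1], and only the following one is assumed throughout.

**A1.** For each $x\in\Omega$, $\varphi(x,0)=0$ and $\varphi(x,\cdot)$ is lower semicontinuous.

**Definition 1.** For $x\in\Omega$, $\Delta>0$ and $M\ge0$, put

$$q(x,\Delta,M)=-\min\{\varphi(x,s)+\tfrac12M\|s\|^2:\ x+s\in\Omega,\ \|s\|\le\Delta\}\ \ge 0, \tag{3}$$

$$\pi(x,\Delta,M)=\max\Big\{\frac{q(x,\Delta,M)}{\Delta},\ \sqrt{(1+M)\,q(x,\Delta,M)}\Big\}. \tag{4}$$

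As in [1], $x$ is *critical* if $q(x,\Delta,M)=0$ for some $\Delta>0$ and $M\ge 0$.

**Definition 2.** A point $\bar x\in\Omega$ is *weakly critical* if there are points $y_j\to\bar x$ in $\Omega$ and numbers $t_j\downarrow0$ with $q(y_j,t_j,0)/t_j\to0$.

A critical point $x$ is weakly critical, since $q(x,t,0)\le Mt^2/2$ for $t\le\Delta$.

Fix $x_0\in\Omega$, $\Delta_0>0$ and constants $0<c_0\le1$, $0<c_2\le c_1<1$, $0<c_3<1<c_4$.

**Algorithm 1** (Yang and Li [1]). For $k=0,1,\dots$

*Step 0.* Select a symmetric matrix $B_k$ and a number $M_k\ge\|B_k\|$.

*Step 1.* Find a solution $s_k^Q$ of

$$\min\{Q_k(s)=\varphi(x_k,s)+\tfrac12M_k\|s\|^2:\ x_k+s\in\Omega,\ \|s\|\le\Delta_k\}. \tag{5}$$

Put $q_k=-Q_k(s_k^Q)$, and stop if $q_k=0$.

*Step 2.* With $\Phi_k(s)=\varphi(x_k,s)+\frac12s^TB_ks$, find $s_k$ such that

$$-\Phi_k(s_k)\ge c_0q_k,\qquad x_k+s_k\in\Omega,\qquad\|s_k\|\le\Delta_k. \tag{6}$$

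*Step 3.* Put

$$r_k=\frac{f(x_k+s_k)-f(x_k)}{\Phi_k(s_k)}, \tag{7}$$

$$(x_{k+1},\Delta_{k+1})=\begin{cases}(x_k,\ c_3\Delta_k),& r_k\le c_2,\\ (x_k+s_k,\ \Delta_k),& c_2<r_k\le c_1,\\ (x_k+s_k,\ \min\{c_4\Delta_k,\Delta_0\}),& r_k>c_1.\end{cases} \tag{8}$$

The algorithm stops only at a critical point, so we consider infinite runs. Let $S=\{k:r_k>c_2\}$ be the set of successful iterations. The *safeguard* requires that, for some constant $c_5>0$,

$$-\Phi_k(s_k)\ge c_5\|s_k\|\sqrt{(1+M_k)q_k}\qquad(k\in S). \tag{9}$$

It involves only quantities that have already been computed. For smooth unconstrained problems with the linear model and $M_k\ge1$, it follows from the condition $-\Phi_k(s_k)\ge c_5\|\nabla f(x_k)\|\|s_k\|$, which is of the type used in [14]. With $\pi_k=\pi(x_k,\Delta_k,M_k)$ and $a=c_2\min\{c_0,c_5\}$, (6) and (9) give

$$f(x_k)-f(x_{k+1})\ge a\,\pi_k\|x_{k+1}-x_k\|\qquad\text{for all }k. \tag{10}$$

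The next assumption is needed only in parts of Lemmas 1 and 2.

**A2.** $\varphi(x,ts)\le t\varphi(x,s)$ whenever $x,x+s\in\Omega$ and $0\le t\le1$.

**Lemma 1.** *(a) If $M_k\ge2\|B_k\|+1$, then $s_k=s_k^Q$ satisfies (6) and (9) with $c_5=1$.*

*Now let $\Omega$ be convex, let A2 hold, and let $b>0$.*

*(b) If $M_k\ge1$, any step with (6) and $\|s_k\|\le b\|s_k^Q\|$ satisfies (9) with $c_5=c_0/(2b)$.*

*(c) If $B_k\succeq b(1+M_k)I$, any minimizer of $\Phi_k$ on the feasible set of (5) satisfies (6) and (9) with $c_5=\sqrt{b/2}$.*

*Proof.* In (a), $-\Phi_k(s_k^Q)\ge q_k+\frac14(1+M_k)\|s_k^Q\|^2$, and we apply the arithmetic–geometric mean inequality.

In (b), A2 shows that $t\varphi(x_k,s_k^Q)+\frac12t^2M_k\|s_k^Q\|^2$ is least on $[0,1]$ at $t=1$. Its derivative there is nonpositive, so $q_k\ge\frac12M_k\|s_k^Q\|^2\ge\frac14(1+M_k)\|s_k^Q\|^2$. Hence $\|s_k\|\sqrt{(1+M_k)q_k}\le2bq_k$, and (6) gives (9).

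In (c), the same argument gives $-\Phi_k(s_k)\ge\frac12s_k^TB_ks_k\ge\frac b2(1+M_k)\|s_k\|^2$. Also $-\Phi_k(s_k)\ge q_k$, because $\Phi_k\le Q_k$. Multiplying these inequalities gives (9). ∎

By (a), the safeguard can always be enforced by taking $M_k=2\|B_k\|+1$ and falling back on $s_k^Q$. The step bound in (b) is of the kind used in [9, 10].

Let $f^+(x;s)=\limsup_{t\downarrow0}[f(x+ts)-f(x)]/t$. For convex $\Omega$, $x$ is *Dini stationary* if $f^+(x;s)\ge0$ whenever $x+s\in\Omega$. Let $F$ equal $f$ on $\Omega$ and $+\infty$ elsewhere. We call $x$ *limiting stationary* if $0\in\partial F(x)$, where $\partial$ is the limiting subdifferential. The remaining assumptions of [1] are these.

**A0.** For some $\theta>0$, $\liminf_{t\downarrow0}\varphi(x,ts)/t\le\theta f^+(x;s)$ whenever $x,x+s\in\Omega$.

**A3.** Along any subsequence on which $x_k$ converges and $s_k\to0$, we have $e_k=o(\|s_k\|)$, where
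$$e_k=\max\{0,\ f(x_k+s_k)-f(x_k)-\varphi(x_k,s_k)\}.$$

**A4.** For some $\bar\Delta>0$, $\varphi(\cdot,s)$ is upper semicontinuous whenever $\|s\|\le\bar\Delta$.

We fix an o-minimal structure on the real field [24], and "definable" refers to it. The semialgebraic sets form one such structure. A larger one contains the exponential function and all restricted analytic functions. We write $\partial^\circ$ for the Clarke subdifferential. Our new assumption is a quantitative relative of A0.

**A5.** Each $\bar x\in\Omega$ is the centre of an open ball $U$ with the following properties. The set $X=\Omega\cap U$ and the function $f|_X$ are definable. There are $\theta>0$ and definable Lipschitz functions $G_1,\dots,G_p:U\to R$ such that, for $x,x+s\in X$,

$$\varphi(x,s)\le\bar\varphi(x,s):=\theta[f(x+s)-f(x)]+\sum_{i=1}^p\max_{\xi\in\partial^\circ G_i(x)}|G_i(x+s)-G_i(x)-\xi^Ts|. \tag{11}$$

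The main example is

$$f=h\circ g+\rho,\qquad\varphi(x,s)=h(g(x)+g'(x)s)-h(g(x))+\rho(x+s)-\rho(x), \tag{12}$$

where $g:R^n\to R^p$ is $C^1$, $h:R^p\to R$ is locally Lipschitz, $\rho:R^n\to R$ is continuous, and $g,h,\rho,\Omega$ are definable. For a local Lipschitz constant $\ell$ of $h$,

$$|f(x+s)-f(x)-\varphi(x,s)|\le\ell\,\|g(x+s)-g(x)-g'(x)s\|.$$

So A3 holds, and A5 holds with $\theta=1$ and $G_i=\ell g_i$.

For definable $f$ and $\Omega$, A5 also covers every model with $\varphi(x,s)\le f(x+s)-f(x)+L\|s\|^2$; take $G_1=L\|\cdot\|^2$. If $f$ is definable and locally Lipschitz on $R^n$, it covers every model bounded above by $\theta$ times the Clarke directional derivative; take $G_1=\theta f$.

The next lemma relates weak criticality to the usual notions. Part (a) uses the variational argument for Taylor-like models in [23].

**Lemma 2.** *Let $\bar x$ be weakly critical.*

*(a) If $f$ is continuous and (11) holds near $\bar x$ with $C^1$ functions $G_i$, then $\bar x$ is limiting stationary.*

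*(b) Let $\Omega$ be convex, and let A2 and A4 hold. If $\Omega$ is polyhedral or $\varphi(\bar x,\cdot)$ is continuous, then $\bar x$ is critical. If A0 holds and $f$ is locally Lipschitz, then $\bar x$ is Dini stationary.*

*Proof.* (a) Take $y_j,t_j$ from Definition 2. The sum in (11) is $o(\|s\|)$ as $x\to\bar x$ and $s\to0$. Hence there are positive $\varepsilon_j\to0$ such that $f(y)\ge f(y_j)-\varepsilon_jt_j$ on the compact set $\{y\in\Omega:\|y-y_j\|\le t_j\}$.

Let $z_j$ minimize $f(y)+2\varepsilon_j\|y-y_j\|^2/t_j$ on this set. Comparison with $y_j$ gives $\|z_j-y_j\|^2\le t_j^2/2$. The ball constraint is thus inactive, and $F$ has a Fréchet subgradient of norm at most $4\varepsilon_j$ at $z_j$. Since $z_j\to\bar x$ and $f(z_j)\to f(\bar x)$, we get $0\in\partial F(\bar x)$.

(b) Let $\bar x+s$ lie in the relative interior of $\Omega$, or anywhere in $\Omega$ in the polyhedral case. We claim that $\varphi(\bar x,s)\ge0$. Suppose not. By A2 we may replace $s$ by $ts$, where $0<t\le\frac12$ and $\|ts\|\le\bar\Delta$.

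Then $x+s\in\Omega$ for all $x\in\Omega$ near $\bar x$. In the first case this holds because $\bar x+s$ is still in the relative interior. In the polyhedral case it holds because every constraint active at $\bar x+s$ is constant in the direction $s$.

By A4, $\varphi(x,s)\le-\delta<0$ for all $x\in\Omega$ near $\bar x$. By A2, $q(x,t,0)\ge\delta t/\|s\|$ for such $x$ and $t\le\|s\|$. This contradicts weak criticality and proves the claim.

The relative interior is dense in $\Omega$, so the statements on criticality follow. Under A0 the claim gives $f^+(\bar x;s)\ge0$ for $\bar x+s$ in the relative interior. Lipschitz continuity extends this to all feasible $s$. ∎

**Lemma 3.** *Let $\beta>0$, and suppose that $q(x_k,t,0)\ge\beta t$ for $0<t\le\beta$. Then*

$$q_k\ge\frac\beta2\min\Big\{\Delta_k,\frac\beta{1+M_k}\Big\},\qquad\pi_k\ge\frac\beta2. \tag{13}$$

*If also $\mu_k\Delta_k\le\beta$, then*

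$$1-r_k\le\frac{2e_k/\Delta_k+\mu_k\Delta_k}{c_0\beta}. \tag{14}$$

*Proof.* Let $t$ be the minimum in (13). Then $q_k\ge q(x_k,t,0)-\frac12M_kt^2\ge\beta t/2$. Each of the two possible values of $t$ gives $\pi_k\ge\beta/2$. If $\mu_k\Delta_k\le\beta$, then $t=\Delta_k$, and

$$1-r_k=\frac{f(x_k+s_k)-f(x_k)-\Phi_k(s_k)}{-\Phi_k(s_k)}\le\frac{e_k+\frac12M_k\Delta_k^2}{c_0\beta\Delta_k/2}.$$

This gives (14). ∎

Put $T_k=\sum_{j<k}1/\mu_j$. The following is Powell's counting argument [2], in the quantitative form used in [11, 12].

**Lemma 4.** *There are constants $P$ and $C$, depending only on $c_3,c_4,\Delta_0$, such that if $\mu_j\Delta_j\ge\eta>0$ for all $j<k$, then*

$$T_k\le P\sum_{j\in S,\ j<k}\frac1{\mu_j}+\frac C\eta .$$

*Proof.* Choose an integer $P\ge2$ with $\omega=c_4^{1/P}c_3^{1-1/P}<1$, and let $j<k$. If at most $j/P$ of the iterations before $j$ are successful, then $1/\mu_j\le\Delta_j/\eta\le\Delta_0\omega^j/\eta$. These terms add up to at most $\Delta_0/((1-\omega)\eta)$.

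Otherwise the $(\lfloor j/P\rfloor+1)$-th successful index $i$ is less than $j$, so $1/\mu_j\le1/\mu_i$. Each $i$ arises from at most $P$ values of $j$. ∎

**Lemma 5.** *Let $U$ be a neighbourhood of an accumulation point $\bar x$ of $\{x_k\}$. If $\sum_{k:\,x_k\in U}\|x_{k+1}-x_k\|<\infty$, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $x_k\to\bar x$.*

*Proof.* Let $U$ contain the ball of radius $2\varepsilon$ about $\bar x$. Choose $k_0$ so that $\|x_{k_0}-\bar x\|<\varepsilon$ and the tail of the given sum from $k_0$ is less than $\varepsilon$. By induction, all later iterates lie in that ball, and both claims follow. ∎

## 3. Convergence Analysis

We begin with the result that needs no definability. Its proof follows the pattern of [1, 2], but uses neither convexity nor A2 nor A4.

**Theorem 1.** *Let A1, A3 and (2) hold.*

*(a) If $\{x_k\}$ is bounded, it has a weakly critical accumulation point.*

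*(b) If $\{M_k\}$ is bounded or (9) holds, every accumulation point is weakly critical.*

*Proof.* (a) Suppose not. Then there is $\beta>0$ such that $q(x_k,t,0)\ge\beta t$ for all large $k$ and all $t\le\beta$. Otherwise we could find $k_j\to\infty$ and $t_j\le1/j$ with $q(x_{k_j},t_j,0)<t_j/j$, and any accumulation point of $\{x_{k_j}\}$ would be weakly critical.

Next, there is $\eta_0>0$ such that every large $k$ with $\mu_k\Delta_k\le\eta_0$ is successful. Otherwise there would be a subsequence of unsuccessful iterations on which $x_k$ converges and $\mu_k\Delta_k\to0$. By A3 and (14), $\liminf r_k\ge1$ on it, which is impossible.

Thus $\mu_{k+1}\Delta_{k+1}\ge\min\{\mu_k\Delta_k,c_3\eta_0\}$ for large $k$. Hence $\mu_k\Delta_k\ge\eta$ for all $k$ and some $\eta\in(0,\beta]$. By (13), every large $k\in S$ satisfies

$$f(x_k)-f(x_{k+1})\ge\frac{c_0c_2\beta\eta}{2\mu_k}.$$

Since $f$ is bounded below on bounded subsets of $\Omega$, we have $\sum_{k\in S}1/\mu_k<\infty$. By Lemma 4, $\{T_k\}$ is bounded, contrary to (2).

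(b) Let $\bar x$ be an accumulation point that is not weakly critical. There are $\beta>0$ and a neighbourhood $U$ of $\bar x$ such that Lemma 3 applies whenever $x_k\in U$. For these $k$ and some constant $a'>0$,

$$f(x_k)-f(x_{k+1})\ge a'\|x_{k+1}-x_k\|.$$

Under (9), this follows from (10) and $\pi_k\ge\beta/2$. For bounded $\{M_k\}$, it follows from (6), (13) and $\|s_k\|\le\Delta_k\le\Delta_0$.

By monotonicity and lower semicontinuity, $f(x_k)\ge f(\bar x)$ for all $k$. So Lemma 5 gives $x_k\to\bar x$, which contradicts (a). ∎

We now state the main result.

**Theorem 2.** *Let A1, A5 and (9) hold, and let $\{x_k\}$ have an accumulation point $\bar x$. Then, with no restriction on the growth of $B_k$ and $M_k$,*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty\qquad\text{and}\qquad x_k\to\bar x .$$

*If A3 and (2) also hold, then $\bar x$ is weakly critical.*

The proof uses the following known facts.

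**(D1)** Sets and functions given by first-order formulas in definable data are definable. A definable subset of $R$ is a finite union of points and intervals [24].

**(D2)** A definable real function on $(0,\varepsilon)$ is monotone and $C^2$ on some smaller interval $(0,\varepsilon')$ [24].

**(D3)** A definable family of nonempty sets has a definable selection [24].

**(D4)** Let $G$ be definable and locally Lipschitz. Then $\partial^\circ G$ has a definable graph. Along any absolutely continuous curve $y$, for almost every $t$, we have $(G\circ y)'(t)=\xi^Ty'(t)$ for all $\xi\in\partial^\circ G(y(t))$ [21, 22].

By (D1), the exceptional set in (D4) is finite when the curve is definable. We also have

$$\lim_{t\downarrow0}t\,u'(t)=0\quad\text{for every bounded definable }u:(0,\varepsilon)\to R. \tag{15}$$

Indeed, the limit exists in $[-\infty,\infty]$ by (D2), and a nonzero limit would make $u$ unbounded.

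**Lemma 6.** *Let A1 and A5 hold, let $X$ be as in A5, and let $f_*\in R$. There are $\bar v>0$ and a definable, continuous, concave function $\psi$ on $[0,\bar v)$, with $\psi(0)=0$ and $\psi'>0$ on $(0,\bar v)$, such that*

$$\psi'(f(x)-f_*)\,\pi(x,\Delta,M)\ge1 \tag{16}$$

*for all $x\in X$ with $0<f(x)-f_*<\bar v$, all $\Delta>0$ and all $M\ge0$.*

*Proof.* By (D1), the set $f(X)-f_*$ either misses or contains an interval $(0,\bar v)$. In the first case there is nothing to prove, so assume the second. We shall decrease $\bar v$ finitely many times without comment.

*A curve of nearly worst points.* For $x\in X$ put

$$\bar q(x,\Delta,M)=\sup\{-\bar\varphi(x,s)-\tfrac12M\|s\|^2:\ x+s\in X,\ \|s\|\le\Delta\},$$

and define $\bar\pi$ by (4) with $\bar q$ in place of $q$. By (11), $0\le\bar q\le q$, so $\bar\pi\le\pi$. The function

$$\lambda(v)=\inf\{\bar\pi(x,\Delta,M):\ x\in X,\ f(x)=f_*+v,\ \Delta>0,\ M\ge0\}$$

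is definable on $(0,\bar v)$. By (D3) there are definable $x(v)\in X$, $\Delta(v)>0$ and $M(v)\ge0$ with

$$f(x(v))=f_*+v,\qquad\bar\pi(x(v),\Delta(v),M(v))\le\lambda(v)+v. \tag{17}$$

*A new parameter.* The curve

$$z(v)=\big(v,\ x(v),\ G_1(x(v)),\dots,G_p(x(v))\big)$$

is bounded and definable, and we may assume that it is $C^2$. By (D1) we may also assume that one coordinate $z_m$ satisfies $|z_m'|\ge|z_i'|$ on $(0,\bar v)$ for every $i$. In particular, $|z_m'|\ge1$. Put

$$\tau(v)=|z_m(v)-z_m(0+)|.$$

This function is definable and $C^2$, with $\tau(0+)=0$ and $\tau'=|z_m'|\ge1$. We may assume that $\tau\le1$.

Regard $z$ as a function of $\tau$, and denote derivatives in $\tau$ by dots. Then $|\dot z_i|\le1$ for all $i$, and $0<\dot v\le1$. Applying (15) to $\dot z_i$, we may assume that $|\ddot z_i|\le1/\tau$. Taylor's formula gives

$$|z_i(\tau-t)-z_i(\tau)+t\dot z_i(\tau)|\le t^2/\tau\qquad(0<t\le\tau/2). \tag{18}$$

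We may further assume that the chain rule (D4) holds for every $G_i$ at every point of the curve.

*A trial step along the curve.* Write $x=x(\tau)$ and $s=x(\tau-t)-x(\tau)$, where $0<t\le\tau/2$. Then $x+s\in X$ and $\|s\|\le\sqrt n\,t$. By (17) and (18),

$$f(x+s)-f(x)\le-t\dot v+t^2/\tau .$$

Let $\ell$ be a Lipschitz constant for all the $G_i$. For $\xi\in\partial^\circ G_i(x)$, (D4) and (18) give

$$|G_i(x+s)-G_i(x)-\xi^Ts|\le|G_i(x+s)-G_i(x)+t\xi^T\dot x|+\ell\|s+t\dot x\|\le(1+\ell\sqrt n)\frac{t^2}\tau .$$

With $K=\theta+p(1+\ell\sqrt n)+n$, it follows that for every $M\ge0$,

$$\bar\varphi(x,s)+\tfrac12M\|s\|^2\le-\theta\dot v\,t+K(1+M)\frac{t^2}\tau .$$

Given $\Delta>0$ and $M\ge0$, take

$$t=\min\Big\{\frac\Delta{\sqrt n},\ \frac{\theta\dot v\,\tau}{2K(1+M)}\Big\}.$$

Then $t\le\tau/2$ and $\|s\|\le\Delta$, so $\bar q(x,\Delta,M)\ge\theta\dot v\,t/2$. According to which term gives the minimum, either

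$$\frac{\bar q}\Delta\ge\frac{\theta\dot v}{2\sqrt n}\qquad\text{or}\qquad(1+M)\bar q\ge\frac{\theta^2\dot v^2\tau}{4K}.$$

Since $K\ge n$ and $\tau\le1$, both cases give

$$\bar\pi(x,\Delta,M)\ge\frac{\theta\dot v\sqrt\tau}{2\sqrt K}. \tag{19}$$

*The function $\psi$.* Put $\psi(v)=8\theta^{-1}\sqrt{K\tau(v)}$ and $\psi(0)=0$. Since $\dot v=1/\tau'(v)$, the right side of (19) equals $2/\psi'(v)$. So (17) gives

$$\psi'(v)\lambda(v)\ge2-v\psi'(v).$$

By (15), the right side is at least $1$ for small $v$. This proves (16), because $\pi\ge\bar\pi\ge\lambda(v)$ at every point of $X$ where $f=f_*+v$.

Finally, $\tau(v)\ge v$, so $\psi'$ is unbounded near $0$. Being positive and monotone there by (D2), it is nonincreasing. Hence $\psi$ is concave. ∎

**Proof of Theorem 2.** The values $f(x_k)$ decrease to a limit $f_*\ge f(\bar x)$. Put $v_k=f(x_k)-f_*$. Take $U$ from A5 at $\bar x$, and $\psi$ from Lemma 6. For large $k$ we have $v_k<\bar v$. If also $x_k\in U$ and $v_k>0$, then concavity, (10) and (16) give

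$$\psi(v_k)-\psi(v_{k+1})\ge\psi'(v_k)(v_k-v_{k+1})\ge a\|x_{k+1}-x_k\|.$$

If $v_k=0$, then $x_{k+1}=x_k$, because a successful step strictly decreases $f$. Since $\psi(v_k)$ is nonincreasing and nonnegative, the sum in Lemma 5 is finite. Hence the sequence has finite length and converges to $\bar x$. Moreover, for large $k$,

$$\|x_k-\bar x\|\le\sum_{j\ge k}\|x_{j+1}-x_j\|\le\psi(v_k)/a. \tag{20}$$

The last assertion follows from Theorem 1. ∎

Theorem 2 and Lemma 2 give the following statement.

**Corollary 1.** *Let $f,\varphi,\Omega$ be as in (12), and let $\{x\in\Omega:f(x)\le f(x_0)\}$ be bounded. Under (2) and (9), the iterates have finite length and converge to a limiting stationary point. If $h,\rho,\Omega$ are convex, this point is critical and Dini stationary.*

**Remark.** The finite length argument also applies to projected gradient steps. Let $f\in C^1$ and the closed set $\Omega$ be definable. Let $x_{k+1}=x_k+s_k$ be a projection of $x_k-\nabla f(x_k)/M_k$ onto $\Omega$, with $\inf M_k>0$ and $f(x_{k+1})\le f(x_k)+c_2\nabla f(x_k)^Ts_k$. For the linear model and sufficiently large $\Delta_k$, we have $\pi_k=\sqrt{(1+M_k)q_k}$ and

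$$-\nabla f(x_k)^Ts_k=q_k+\tfrac12M_k\|s_k\|^2\ge\|s_k\|\sqrt{2M_kq_k}.$$

So (10) holds with some $a>0$, and the sequence converges if it has an accumulation point.

For semialgebraic data we also obtain a rate.

**Theorem 3.** *Let A1, A5 and (9) hold with semialgebraic data in A5, and let $\bar x$ be an accumulation point. Suppose that, for some $L>0$ and $0<\nu\le1$,*

$$f(x+s)-f(x)\le\varphi(x,s)+L\|s\|^{1+\nu} \tag{21}$$

*whenever $x,x+s\in\Omega$ are near $\bar x$. Then $\|x_k-\bar x\|=O(T_k^{-\alpha})$ for some $\alpha>0$.*

*Proof.* Use the notation of the preceding proof. We may assume that every $v_k$ is positive. The function $\psi'$ is semialgebraic, hence asymptotic to a multiple of a power at $0$, and it is integrable. So $\psi'(v)\le C_0v^{-\gamma}$ near $0$ for some $0<\gamma<1$. Put $\beta_k=v_k^\gamma/C_0$, which decreases to $0$.

For large $k$, (16) with $M=0$ gives $q(x_k,t,0)\ge\min\{\beta_kt,\beta_k^2\}$. Thus Lemma 3 applies with $\beta=\beta_k\le1$. Choose $\kappa\in(0,1)$ with $2L\kappa^\nu+\kappa<c_0(1-c_2)$. By (14) and (21), every large $k$ with $\mu_k\Delta_k\le\kappa\beta_k^{1/\nu}$ is successful. The induction used in Theorem 1 then gives $\mu_k\Delta_k\ge\kappa'\beta_k^{1/\nu}$ for all $k$ and some $\kappa'\in(0,1)$.

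By (13), every large $j\in S$ satisfies

$$v_j-v_{j+1}\ge\frac{c_0c_2\kappa'\beta_j^{1+1/\nu}}{2\mu_j}.$$

Sum over $j<k$, and apply Lemma 4 with $\eta=\kappa'\beta_k^{1/\nu}$. This gives $T_k=O(\beta_k^{-1-1/\nu})$. By (20), $\|x_k-\bar x\|=O(v_k^{1-\gamma})$. The claim follows with $\alpha=\nu(1-\gamma)/(\gamma(1+\nu))$. ∎

Condition (21) holds automatically for (12) with semialgebraic data, since a continuous semialgebraic map $g'$ is locally Hölder. The rate is $O(k^{-\alpha})$ for bounded $M_k$, and $O((\log k)^{-\alpha})$ for $M_k=O(k)$.

We end with four examples, in all of which $\Delta_0\ge2$. The first explains the extra hypotheses in Lemma 2(b). The proofs in [1] infer semicontinuity of the subproblem value from A4, and this can fail when $\Omega$ is not polyhedral.

**Example 1** (A1–A4 alone do not give criticality). Let $\Omega=\{(u,v,w)\in[0,1]^3:u^2\le vw\}$, which is convex, and let $f(u,v,w)=u+w$. Put

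$$y_j=(2^{-j},4^{-j},1),\qquad d_j=y_{j+1}-y_j,\qquad\bar d=(0,0,-1),$$

and choose disjoint open balls $U_j$ centred at $y_j$. Let $C(x)$ be the union of the segments $[0,\bar d]$ and $[0,d_j]$ if $x\in U_j$. Let $C(x)=[0,\bar d]$ if $x$ lies in no $U_j$. Set $\varphi(x,s)=f(s)$ for $s\in C(x)$, and $\varphi(x,s)=2\|s\|$ otherwise.

We have $f(s)\le\varphi(x,s)\le2\|s\|$. Each $C(x)$ is closed and star-shaped about $0$, and each set $\{x:s\in C(x)\}$ is open. So A1–A4 hold.

Take $x_0=y_0$, $B_k=0$ and $M_k=1$. No positive multiple of $\bar d$ is feasible at $y_k$, so $s_k=d_k$ minimizes $\Phi_k$, and $r_k=1$. Thus $x_k=y_k\to\bar x=(0,0,1)$. But $\bar x+t\bar d\in\Omega$ and $\varphi(\bar x,t\bar d)=-t$ for $0\le t\le1$, so $\bar x$ is not critical.

**Example 2** (the safeguard is needed in Theorem 2). Let $\Omega=[-1,1]^2$ and $f(u,w)=u^2$, with the linear model and $x_0=(1,0)$. Take $B_k=\mathrm{diag}(4,0)$ and $M_k=4$. The step $s_k=(-u_k/2,(-1)^k)$ minimizes $\Phi_k$ and has $r_k=3/2$. All hypotheses except (9) hold, and $w_k$ alternates between $0$ and $1$.

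**Example 3** (inequality (11) cannot be replaced by A0–A4). Keep $\Omega$ and $f$ from Example 2. For $s=(\sigma_1,\sigma_2)$ let

$$\varphi(x,s)=2u\sigma_1+\zeta^{4/3},\qquad\zeta=\max\{0,|\sigma_1|-|u\sigma_2|\}.$$

This model is continuous and semialgebraic, and it satisfies A0–A4. Take $B_k=0$, $M_k=1$ and $x_0=(u_0,0)$ with $u_0>0$ small. Since $|\sigma_1|\le u_k|\sigma_2|+\zeta$,

$$Q_k(s)\ge\big(\tfrac12\sigma_2^2-2u_k^2|\sigma_2|\big)+\big(\zeta^{4/3}-2u_k\zeta\big)\ge-2u_k^4-\tfrac{27}{16}u_k^4 .$$

Hence $q_k\le4u_k^4$. Both steps $s_k=(-2u_k^3,\pm2u_k^2)$ have $-\Phi_k(s_k)=4u_k^4$ and $r_k=1-u_k^2>c_1$. They satisfy (6), and (9) with $c_5=1/2$.

Now $u_{k+1}=u_k(1-2u_k^2)$ decreases to $0$, so $\sum u_k^2=\infty$. The signs can therefore be chosen so that $w_k$ stays in $[-1,1]$ and crosses $[-\frac12,\frac12]$ infinitely often.

**Example 4** (the KL property cannot replace definability). Take $u_k,w_k$ from Example 3. Let $\Omega=[-1,1]^2\times[0,1]$, with coordinates $(u,w,z)$, and put

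$$x_k=(u_k,w_k,u_k^4),\qquad p_k=(-2u_k,\ w_k-w_{k+1},\ 0).$$

Choose disjoint closed balls in $\{z>0\}$ with centres $x_k$ and radii $\delta_k$. Let $\chi$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Define

$$f=u^2+z+E,\qquad E(x)=\sum_kp_k^T(x-x_k)\,\chi\big((x-x_k)/\delta_k\big).$$

The supports are disjoint and $p_k\to0$, so $E\in C^1$. Also $E=0$ on $\{z=0\}$, and $\|\nabla E\|\le\frac12$ if $u_0$ is small. Hence $\min_\Omega f=0$ and $f\le4$ on $\Omega$. Every element of $\partial F$ has norm at least $\frac12$ where $z>0$, and at least $2|u|$ where $z=0$. Thus the KL inequality

$$\operatorname{dist}(0,\partial F(x))\ge\tfrac14\sqrt{f(x)}$$

holds on all of $\Omega$.

Use the linear model with $B_k=0$, $M_k=1$ and $s_k=x_{k+1}-x_k$. Since $\nabla f(x_k)=(0,w_k-w_{k+1},1)$,

$$q_k\le3u_k^4,\qquad-\Phi_k(s_k)\ge4u_k^4,\qquad\|s_k\|\le3u_k^2,\qquad r_k\ge1-u_k^2 .$$

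So $\{x_k\}$ is a run of Algorithm 1 that satisfies (9) with $c_5=1/2$, and (11) holds with $\theta=1$ and $G_1=f$. Nevertheless, $\{x_k\}$ does not converge.
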